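# Matching Generalization Bounds from Transition Kernels: A Majorizing Measure Theorem for Stochastic Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based generalization bounds aim to infer the statistical behavior of a stochastic optimizer from its dynamics. Hodgkinson, Şimşekli, Khanna and Mahoney bounded the largest generalization gap along a trajectory by its Fernique–Talagrand functional and a mutual information term. They then bounded the functional by small-ball probabilities of the transition kernel. Being one-sided, such estimates cannot say which features of the dynamics matter. We determine the functional, up to universal constants, for *every* Markov chain and every metric: it is the small-ball integral of the kernel after the best reweighting of time. No ambient dimension appears, and no mixing, reversibility or time homogeneity is assumed. The lower bound rests on a deterministic theorem showing that near-optimal majorizing measures can be built online. We also determine the worst-case cost of mutual information, obtaining matching bounds on the gap for every bounded loss once the sample is large enough. For Euclidean random walks, the model behind lower tail exponent bounds, our formula reduces to the occupation probability of a single ball, and the exponent drops out.

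## 1. Introduction

A stochastic optimizer visits a sequence of models, any one of which may be selected for use. The parameter space can have millions of dimensions, but the visited models form a very thin subset of it. This has motivated a theory of generalization built around the *accumulated generalization gap*

$$
\max_{0\le t\le m}|\mathcal E_n(W_t)|, \tag{1}
$$

where $W_0,\dots,W_m$ are the iterates and $\mathcal E_n$ is the difference between the empirical and population risks.

Şimşekli et al. (2020) controlled a continuous-time version of (1) by the Hausdorff dimension of the path. Hodgkinson et al. (2022) treated discrete time in two steps. They first bounded (1) using a normalized Fernique–Talagrand (FT) functional $\gamma_2^\rho$ of the trajectory and the mutual information between trajectory and data. For a Markov optimizer on $\mathbb R^D$ with time-averaged kernel $\bar P_m$, they then showed that

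$$
\mathbb E\gamma_2^\rho(\{W_t\}_{t=0}^m)\lesssim\frac1\rho\int_0^\rho\sup_x\sqrt{\log\frac{3^{D+2}}{\bar P_m(x,B_r(x))}}\,\mathrm dr. \tag{2}
$$

For optimizers that behave like random walks, this gave a bound in the *lower tail exponent* $\alpha$, defined by $P(x,B_r(x))\approx r^\alpha$ as $r\to0$. They asked whether $D$ can be removed, whether step-size schedules can be included, and whether the link between $\alpha$ and generalization is universal.

Behind these questions is one that no upper bound can settle: *which property of the transition kernel determines the size of (1)?* For a Gaussian process on a fixed set, the corresponding question is answered by the majorizing measure theorem (Talagrand, 1987). We prove such a theorem for Markov trajectories.

### 1.1 Contributions

The simplest case of our result is the following. It combines Theorem 1 with Corollary 1.

**Theorem (Informal).** *Take any bounded loss and any transition kernel. Measure distance by the standard deviation of loss differences. On an independent sample of size $n\ge\log^4(m+2)$,*

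$$
1+\sqrt n\,\sup_x\mathbb E_x\max_{t\le m}|\mathcal E_n(W_t)|\;\asymp\;\inf_{\substack{c\ge0\\ \bar P_mc\le1}}\ \sup_x\int_0^1\sqrt{\log\frac{e}{\int_{B_r(x)}c(y)\,\bar P_m(x,\mathrm dy)}}\,\mathrm dr,
$$

*with universal constants.*

Thus (2) becomes an equivalence after three changes: the dimension is deleted, the supremum leaves the integral, and time spent at $y$ receives a weight $c(y)$. The argument has two parts.

In part **(I)**, we determine the worst accumulated gap compatible with a given law of the trajectory and a given total mutual information (Theorem 1). It is the sum of the expected FT functional and a truncated chaining term.

In part **(II)**, our main contribution, we characterize the FT functional.

1. *Transition kernels.* Theorem 2 determines the functional, in expectation and in its tails, for every Markov chain and every initial law. The kernel may depend on time, so arbitrary step-size schedules are covered.
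2. *Online majorizing measures.* Theorem 3 gives irrevocable weights to the points of a sequence as they arrive. On every prefix, these weights form a majorizing measure that is optimal up to a constant. Running this rule backwards along the trajectory gives the lower bound in Theorem 2.
3. *Lower tail exponents.* For every Euclidean random walk, the functional is determined by the expected time spent in one ball of radius $\rho$ (Theorem 4). Behavior at smaller scales, and hence $\alpha$, changes it by at most a universal factor. With a restoring force, the rate $\sqrt\alpha$ can be attained.

### 1.2 Related Work

**Generalization along trajectories.** Bounds on (1) have been given in terms of persistent homology and other topological quantities (Birdal et al., 2021; Andreeva et al., 2024), PAC-Bayesian theory for random sets (Dupuis et al., 2024), stability (Tuci et al., 2025) and Lyapunov-type dimensions (Tuci et al., 2026). Leroux et al. (2026) survey the area. These results bound (1) from above. To our knowledge, no converse in terms of the kernel was known for general chains.

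**Mutual information.** The bound of Xu and Raginsky (2017) was combined with chaining by Asadi et al. (2018). The closest result to Theorem 1 is due to Liu (2025). He bounds a sub-Gaussian process at a single random index by a rate-distortion integral truncated at the Shannon information, and reports a matching Gaussian lower bound. Theorem 1 is a counterpart for random sets, empirical processes and total mutual information. Its proof adapts known tools.

**Majorizing measures.** The constructions of Talagrand (1996), van Handel (2018) and Borst et al. (2021) use the whole index set. Our online construction takes its growth inequality from Talagrand's partitioning scheme. It sorts points by the value of a local functional, an idea found in that scheme and in van Handel's contraction principle. The sequential majorizing measures of Block et al. (2021) address a different problem, in which a fixed class is evaluated on a tree.

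**Markov chains.** Covering a path by means of its sojourn times goes back to Pruitt (1969) and Liu and Xiao (1998). That argument underlies (2), and our upper bound is a weighted refinement of it. Benjamini, Pemantle and Peres (1995) showed that the Green function determines hitting probabilities within a factor of two. Combined with Talagrand's theorem, this expresses the expected FT functional through capacities of Gaussian level sets, but it gives no formula in terms of balls. Ding, Lee and Peres (2012) study the FT functional of the entire state space in the commute-time metric. Here the set is the random path and the metric is arbitrary.

## 2. Preliminaries

### 2.1 Background

The optimizer moves in a standard Borel space $S$, which may include auxiliary variables such as momentum. The data $X=(X_1,\dots,X_n)$ are i.i.d. in a standard Borel space, and the loss $\ell(w,x)\in[0,1]$ is measurable. We write

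$$
\mathcal E_n(w)=\frac1n\sum_{i=1}^n\ell(w,X_i)-\mathbb E\ell(w,X_1),\qquad W_{s:t}=\{W_s,\dots,W_t\}.
$$

Throughout, $m\ge1$, and the constants in $\lesssim$ and $\asymp$ are universal.

Let $d$ be a jointly measurable pseudometric on $S$, with closed balls $B_r(x)$. The FT functional of a finite nonempty set $A$ is

$$
\gamma_2(A,d)=\min_\mu\max_{x\in A}\int_0^{\operatorname{diam}A}\sqrt{\log\frac1{\mu(B_r(x))}}\,\mathrm dr,
$$

where $\mu$ ranges over probability measures on $A$. We use the following result.

**Majorizing measure theorem** (Fernique, 1975; Talagrand, 1987). *If $G$ is a centered Gaussian process and $d(x,y)^2=\mathbb E(G(x)-G(y))^2$, then $\mathbb E\max_AG\asymp\gamma_2(A,d)$. The upper bound holds for every centered process satisfying $\mathbb P(|G(x)-G(y)|>u\,d(x,y))\le2e^{-u^2/2}$ for all $u>0$.*

### 2.2 Dependence on the data

The total mutual information $I_\infty(X,W)$ is the least $I$ such that $\mathbb P_{X,W}\le e^I\,\mathbb P_X\otimes\mathbb P_W$. Given a law $Q$ for $W=(W_0,\dots,W_m)$, define

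$$
\mathrm{Gap}_I(Q)=\sup\ \mathbb E\max_{t\le m}|\mathcal E_n(W_t)|.
$$

The supremum is over all couplings of $X$ and $W\sim Q$ with $I_\infty(X,W)\le I$. For the given loss and data distribution, this is the best possible bound that uses only $Q$ and $I$. When $I=0$ there is only one coupling, and $\mathrm{Gap}_0$ is the actual accumulated gap on a validation sample.

### 2.3 Normalized functional

For $u\in[0,1]$, let $\varphi(u)=\sqrt{\log(e/u)}$, with $\varphi(0)=\infty$. This function is decreasing, convex and at least $1$. It satisfies $\varphi(uv)\le\varphi(u)+\sqrt{\log(1/v)}$. Define

$$
\gamma(A)=\min_\mu\max_{x\in A}\int_0^1\varphi(\mu(B_r(x)))\,\mathrm dr,
$$

again over probability measures on $A$. If $d(w,w')=\|w-w'\|/\rho$, then $\gamma\asymp1+\gamma_2^\rho$, where $\gamma_2^\rho$ is the functional in (2). The additive constant corresponds to the $n^{-1/2}$ error of a single fixed model.

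## 3. Main Results

We first reduce the gap to geometry, with no loss beyond constants. Define

$$
\Lambda_I(Q)=\inf_\mu\ \mathbb E\max_{t\le m}\int_0^1\varphi\big(\max\{\mu(B_r(W_t)),e^{-I}\}\big)\,\mathrm dr,
$$

where $W\sim Q$ and $\mu$ ranges over probability measures on $S$.

**Theorem 1.** *Let $d(w,w')^2=\operatorname{Var}(\ell(w,X_1)-\ell(w',X_1))$. For every law $Q$, every finite $I\ge0$ and every $n\ge(I+\log(m+2))^4$,*

$$
1+\sqrt n\,\mathrm{Gap}_I(Q)\asymp\mathbb E\gamma(W_{0:m})+\Lambda_I(Q). \tag{3}
$$

*If instead $d$ is any pseudometric with $|\ell(w,x)-\ell(w',x)|\le d(w,w')$, the bound $\lesssim$ in (3) holds for all $n$.*

We always have $1\le\Lambda_I\le\sqrt{1+I}$, so (3) refines the usual square-root information term. In particular, when $I=0$ the gap is determined by $\mathbb E\gamma(W_{0:m})$ alone. The rest of this section computes that quantity, for an arbitrary pseudometric $d$.

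### 3.1 Markov optimizers

Let $(W_t)_{t\ge0}$ be a Markov chain on $S$, not necessarily time homogeneous. Write $\mathbb E_{t,x}$ for expectation when it is started from $x$ at time $t$.

**Definition 1.** A *clock* is a sequence $c=(c_t)_{t\ge0}$ of nonnegative measurable functions on $S$ such that every measure

$$
P^c_t(x,A)=\sum_{s\ge t}\mathbb E_{t,x}\big[c_s(W_s)\mathbf 1\{W_s\in A\}\big]
$$

has total mass at most one. Its small-ball integrals are

$$
J_c(t,x)=\int_0^1\varphi\big(P^c_t(x,B_r(x))\big)\,\mathrm dr,\qquad J_c^*=\max_{t\le m}J_c(t,W_t).
$$

The kernel $P^c_t$ averages the future transition kernels, with a visit to $y$ at time $s$ counted as lasting $c_s(y)$. A clock that is constant over a window gives the ordinary average. The following is our main theorem.

**Theorem 2.** *There is a universal constant $K$ such that, for every Markov chain, initial law and horizon $m$:*

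1. *For every clock $c$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\gamma(W_{0:m})\le K\big(J_c^*+\sqrt{\log(1/\delta)}\big).
$$

2. *There is a clock $c$, not depending on the initial law, such that for all $t\le m$, $x\in S$ and $u>0$,*
$$
J_c(t,x)\le K\,\mathbb E_{t,x}\gamma(W_{t:m}),\qquad \mathbb P(J_c^*>Ku)\le2\,\mathbb P(\gamma(W_{0:m})>u).
$$

*Consequently,*

$$
\mathbb E\gamma(W_{0:m})\asymp\inf_c\mathbb EJ_c^*. \tag{4}
$$

An optimizer that resamples batches from a fixed training set is Markov conditionally on that set. Theorem 2 then applies to its data-dependent kernel, for each value of the data.

For a homogeneous chain and the worst starting point, the expectation over paths in (4) disappears. Let $\bar P_m=(m+1)^{-1}\sum_{k=0}^mP^k$. Unlike the average in (2), this includes $k=0$. Call a measurable function $c\ge0$ a *weight* if $\bar P_mc\le1$ everywhere.

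**Corollary 1.** *For every homogeneous Markov chain,*

$$
\sup_x\mathbb E_x\gamma(W_{0:m})\asymp\inf_{\text{weights }c}\ \sup_x\int_0^1\varphi\Big(\int_{B_r(x)}c(y)\,\bar P_m(x,\mathrm dy)\Big)\mathrm dr. \tag{5}
$$

The right side is a convex program in $c$. Taking $c\equiv1$ already removes the dimension from (2), but the weight is needed for sharpness. For example, let $W_{t+1}=W_t/2$ on $[0,1]$, with the usual distance. The left side of (5) is bounded, while $c\equiv1$ gives at least $\frac12\sqrt{\log(m+1)}$ at $x=1$.

There is also a scale-free version.

**Corollary 2.** *Let $G$ be a centered Gaussian process on $S$, independent of a homogeneous chain, and let $d(x,y)^2=\mathbb E(G(x)-G(y))^2$. If $\Delta=\sup_x\mathbb E_x\operatorname{diam}W_{0:m}\in(0,\infty)$, then*

$$
\sup_x\mathbb E_x\max_{t\le m}\big(G(W_t)-G(W_0)\big)\asymp\inf_{\text{weights }c}\ \sup_x\int_0^\Delta\varphi\Big(\int_{B_r(x)}c(y)\,\bar P_m(x,\mathrm dy)\Big)\mathrm dr.
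$$

If the chain cycles deterministically through $m+1$ points, then $c/(m+1)$ is an arbitrary subprobability vector. In that case Corollary 2 is the majorizing measure theorem itself, which is used in its proof.

### 3.2 Online majorizing measures

The difficulty in Theorem 2 is its second part. Every realized path has an optimal majorizing measure, but that measure depends on the entire path, while a clock sees only the current state. One would like to define $c_s(y)$ as the expected mass of $W_s$ given $W_s=y$. For this to work, the expected mass should be unchanged by conditioning on an earlier state as well. The Markov property guarantees this if the mass of $W_s$ depends only on $W_s,\dots,W_m$. Such masses exist.

**Theorem 3.** *There is a universal constant $K_0$ and a rule that assigns to every sequence $x_1,\dots,x_t$ in a pseudometric space a number $a_t=a(x_1,\dots,x_t)\ge0$ with the following properties. It is a Borel function of the mutual distances, and for every sequence and every $t$,*

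$$
\sum_{s\le t}a_s\le1,\qquad\int_0^1\varphi\Big(\sum_{s\le t}a_s\mathbf 1\{d(x_s,x_t)\le r\}\Big)\mathrm dr\le K_0\,\gamma(\{x_1,\dots,x_t\}).
$$

The rule needs no knowledge of later points, of their number, or of the final value of $\gamma$.

### 3.3 Step-size schedules and lower tail behavior

Near a local minimum, Hodgkinson et al. (2022) model the optimizer by a random walk. Under a step-size schedule, its increments remain independent but are no longer identically distributed. In this case the clock need not depend on the state.

**Corollary 3.** *Let $W_t$ have independent increments in $\mathbb R^D$, and let $d(w,w')=\|w-w'\|/\rho$. Then*

$$
\mathbb E\gamma(W_{0:m})\asymp\inf_c\max_{t\le m}\int_0^1\varphi\Big(\sum_{s=t}^mc_s\,\mathbb P(\|W_s-W_t\|\le\rho r)\Big)\mathrm dr,
$$

*where $c$ ranges over probability vectors on $\{0,\dots,m\}$. If the increments are i.i.d., then*

$$
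\mathbb E\gamma(W_{0:m})\asymp\int_0^1\varphi\big(\bar P_m(0,B_r(0))\big)\,\mathrm dr. \tag{6}
$$

In Euclidean space, one scale determines the whole integral in (6).

**Theorem 4.** *Let $W_t=W_0+Z_1+\dots+Z_t$, where the $Z_i$ are i.i.d. in $\mathbb R^D$ with an arbitrary law. Let $d(w,w')=\|w-w'\|_2/\rho$. Then*

$$
\mathbb E\gamma(W_{0:m})\asymp\sqrt{\log\frac{e(m+1)}{\sum_{k=0}^m\mathbb P(\|Z_1+\dots+Z_k\|_2\le\rho)}}.
$$

No symmetry or moment condition is imposed. Two walks that spend the same expected time within distance $\rho$ of their starting points therefore have comparable functionals, whatever their dimensions and lower tail exponents.

**Example (Perturbed gradient descent).** For centered Gaussian steps with nonsingular covariance $\Sigma$, the lower tail exponent is $D$. Put $a=\operatorname{tr}\Sigma/\rho^2$. Markov's inequality, applied to $\|W_k-W_0\|_2^2$ and to $\exp(-\|W_k-W_0\|_2^2/2\rho^2)$, gives

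$$
1-ka\le\mathbb P(\|W_k-W_0\|_2\le\rho)\le\sqrt e\,\det(\mathrm{Id}+k\Sigma/\rho^2)^{-1/2}\le\sqrt{e/(1+ka)}.
$$

So the fraction inside the logarithm in Theorem 4 lies, up to constants, between $(1+m\min\{1,a\})^{1/2}$ and $1+m\min\{1,a\}$. Hence

$$
\mathbb E\gamma(W_{0:m})\asymp\sqrt{\log\big(2+m\min\{1,\operatorname{tr}\Sigma/\rho^2\}\big)}.
$$

The total variance of the noise enters, and its dimension does not.

**Example (A restoring force).** If $\bar P_m(x,B_r(x))\ge(r/e)^\alpha$ for all $x$ and $r\le1$, then (5) with $c\equiv1$ gives the bound $\sqrt{1+\alpha}$. For a converse, suppose that $P$ is reversible with respect to a probability measure $\pi$. Every weight has $\int c\,\mathrm d\pi\le1$, so

$$
\int\pi(\mathrm dx)\int_{B_r(x)}c(y)\,\bar P_m(x,\mathrm dy)=\int c(y)\,\bar P_m(y,B_r(y))\,\pi(\mathrm dy)\le\sup_y\bar P_m(y,B_r(y)).
$$

By Jensen's inequality, the right side of (5) is at least $\int_0^1\varphi(\sup_y\bar P_m(y,B_r(y)))\,\mathrm dr$.

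Now run online SGD with unit step size on $\frac12\|w-x\|_2^2$, with data uniform on the unit ball $S\subset\mathbb R^\alpha$. The iterates after the first step are i.i.d. uniform. For $r\le1$, the mass $\bar P_m(x,B_r(x))$ lies between $\max\{(m+1)^{-1},(r/2)^\alpha\}$ and $(m+1)^{-1}+r^\alpha$. Both sides of (5) are therefore of order $\sqrt{\min\{\alpha,\log(m+2)\}}$.

## 4. Conclusion

The FT functional of a Markov trajectory is, up to universal constants, the small-ball integral of its kernel under the best clock. Together with Theorem 1, this identifies the best bound on the accumulated gap obtainable from the dynamics and the total mutual information. It removes the ambient dimension from (2) and covers step-size schedules. It also shows that, in the random walk model, the observed correlation between lower tail exponents and generalization cannot be attributed to the small-scale geometry measured by this functional.

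Some limitations remain. For $I>0$, the lower bound in Theorem 1 concerns the worst coupling, and a particular training procedure may do better. We do not bound $I$ itself, which can be infinite for noiseless SGD. Our constants are large. Finally, since no constant depends on $m$, the results apply uniformly to all finite skeletons of a continuous-time Markov process, but we have not constructed an optimal clock directly in continuous time.

## A. Proofs of the main results

### A.1 Two elementary facts

For a measure $\lambda$ on $S$ of mass at most one, write $\Phi_\lambda(x)=\int_0^1\varphi(\lambda(B_r(x)))\,\mathrm dr$. Both parts of the next lemma are standard.

**Lemma 1.** *(a) For every finite set $A$, $\gamma(A)\le2\max_{x\in A}\Phi_\lambda(x)$. In particular, $\gamma(A)\le2\gamma(A')$ whenever $A\subset A'$.*

*(b) For every finitely supported probability measure $\nu$,*

$$
\int_0^1\!\!\int\sqrt{\log\frac1{\nu(B_r(x))}}\,\nu(\mathrm dx)\,\mathrm dr\le1+2\int\Phi_\lambda\,\mathrm d\nu.
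$$

*Proof.* (a) Push $\lambda$ forward by a nearest-point map onto $A$, and add mass to obtain a probability measure. For $x\in A$, this map sends $B_{r/2}(x)$ into $B_r(x)$. The claim follows by a change of variables.

(b) Let $q_r(x)=\lambda(B_{r/2}(x))/\nu(B_r(x))$. If $d(x,y)\le r/2$, then $B_{r/2}(y)\subset B_r(x)$. Hence

$$
\int q_r\,\mathrm d\nu=\int\lambda(\mathrm dy)\int_{B_{r/2}(y)}\frac{\nu(\mathrm dx)}{\nu(B_r(x))}\le1.
$$

Since $\sqrt{\log^+q}\le q$, we have $\sqrt{\log(1/\nu(B_r(x)))}\le\varphi(\lambda(B_{r/2}(x)))+q_r(x)$. Now integrate. ∎

### A.2 Proof of Theorem 1

Put $Y(w)=\sqrt n\,|\mathcal E_n(w)|$. We first treat a fixed set, using the interpolation method of Chernozhukov et al. (2013).

**Lemma 2.** *For the standard deviation pseudometric, $1+\mathbb E\max_AY\asymp\gamma(A)$ whenever $\log(2|A|)\le2n^{1/4}$. If instead $d$ dominates loss differences, then $\mathbb E\max_AY\lesssim\gamma(A)$ for every finite $A$.*

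*Proof.* For the second claim, Hoeffding's inequality shows that $\sqrt n\,\mathcal E_n$ has sub-Gaussian increments for $\min\{1,d\}$. Apply the upper bound in the majorizing measure theorem, together with $\mathbb EY(w)\le1$.

For the first claim, let $\xi_i=(\ell(w,X_i)-\mathbb E\ell(w,X_i))_{w\in A}$, so that $\|\xi_i\|_\infty\le1$. Let $G$ be an independent centered Gaussian vector with the same covariance. All variances and distances are at most one, so the majorizing measure theorem gives $1+\mathbb E\|G\|_\infty\asymp\gamma(A)$.

Set $\beta=n^{1/4}$ and $f(y)=\beta^{-1}\log\sum_{w\in A}(e^{\beta y_w}+e^{-\beta y_w})$. Then $0\le f(y)-\|y\|_\infty\le2$. The third derivative of $f$ is $\beta^2$ times a centered mixed third moment, so

$$
|\nabla^3f(y)[u,v,z]|\le8\beta^2\|u\|_\infty\|v\|_\infty\|z\|_\infty.
$$

Let $Z_s=\sqrt{s/n}\sum_i\xi_i+\sqrt{1-s}\,G$, and let $\xi'$ be an independent copy of $\xi_1$. Gaussian integration by parts gives

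$$
\frac{\mathrm d}{\mathrm ds}\mathbb Ef(Z_s)=\frac12\sum_{i=1}^n\Big(\frac{\mathbb E\nabla f(Z_s)[\xi_i]}{\sqrt{sn}}-\frac{\mathbb E\nabla^2f(Z_s)[\xi',\xi']}{n}\Big).
$$

Expand the $i$th summand about $Z_s-\sqrt{s/n}\,\xi_i$, which is independent of $\xi_i$ and $\xi'$. The first-derivative term has mean zero, the second-derivative terms cancel, and the remainder is $O(\beta^2n^{-3/2})$. Therefore $|\mathbb Ef(Z_1)-\mathbb Ef(Z_0)|\lesssim\beta^2n^{-1/2}=1$. ∎

Below, Lemma 2 is applied only to sets of at most $\lceil e^I\rceil(m+1)$ points. When $n\ge(I+\log(m+2))^4$, these satisfy $\log(2|A|)\le I+2\log(m+2)\le2n^{1/4}$.

*Upper bound.* Fix a probability measure $\mu$ and put $N=\lceil e^I\rceil$. For a trajectory $w$, write $Y(w)=\max_tY(w_t)$ and

$$
b(w)=\gamma(w_{0:m})+\max_{t\le m}\int_0^1\varphi\big(\max\{\mu(B_r(w_t)),e^{-I}\}\big)\,\mathrm dr.
$$

Draw $W^1,\dots,W^N$ independently from $Q$, independently of $X$, and condition on them. Let $\mu_i$ attain $\gamma(W^i_{0:m})$, and put $\lambda=\frac12\mu+\frac1{2N}\sum_i\mu_i$. For every ball $B$ and every $i$,

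$$
\lambda(B)\ge\tfrac14\,\mu_i(B)\max\{\mu(B),e^{-I}\}.
$$

For an integer $k\ge1$, let $A_k$ be the union of the trajectories with $b(W^i)\le k$. When $A_k$ is nonempty, Lemma 1(a) gives $\gamma(A_k)\lesssim k$. Lemma 2 then gives $\mathbb E\max_{A_k}Y\le Ck$ for a universal $C$.

Changing one observation changes this maximum by at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds $Ck+u$ with probability at most $e^{-2u^2}$. Thus $R(w)=(Y(w)-(C+1)\lceil b(w)\rceil)_+$ satisfies

$$
\mathbb E\max_{i\le N}R(W^i)\le\sum_{k\ge1}\int_k^\infty e^{-2u^2}\,\mathrm du\le1.
$$

Now take any coupling with $I_\infty(X,W)\le I$. Given $X$ and $u>0$, put $p=Q(R>u)$. Then

$$
\mathbb P(R(W)>u\mid X)\le\min\{1,Np\}\le2\big(1-(1-p)^N\big)=2\,\mathbb P\big(\max_iR(W^i)>u\mid X\big).
$$

Hence $\mathbb ER(W)\le2$, and $1+\mathbb EY(W)\lesssim\mathbb Eb(W)$. Take the infimum over $\mu$. This argument applies to both choices of $d$.

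*Lower bound.* The independent coupling and Lemma 2 give $\mathbb E\gamma(W_{0:m})\lesssim1+\sqrt n\,\mathrm{Gap}_I(Q)$. It remains to bound $\Lambda_I$. Put $N=\lfloor e^I\rfloor$ and

$$
\Psi_\mu(x)=\int_0^1\varphi\Big(\frac{\mu(B_r(x))+1/N}2\Big)\mathrm dr,
$$

so that $\Lambda_I(Q)\le2\inf_\mu\mathbb E\max_t\Psi_\mu(W_t)$.

A *selection* is a measurable map $\pi$ from trajectories to probability vectors on $\{0,\dots,m\}$. Selections form a convex, weakly compact subset of $L^2(Q;\mathbb R^{m+1})$. The bounded function $\mathbb E\sum_t\pi_t(W)\Psi_\mu(W_t)$ is convex in $\mu$, and is affine and weakly continuous in $\pi$. Under these conditions, the minimax theorem of Fan (1953) allows $\inf_\mu$ and $\max_\pi$ to be exchanged. So some selection picks a point of $W$ whose law $\nu$ satisfies $\int\Psi_\mu\,\mathrm d\nu\ge\Lambda_I(Q)/2$ for all $\mu$. In particular,

$$
\Lambda_I(Q)\le2\int\Psi_\nu\,\mathrm d\nu. \tag{7}
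$$

Draw $N$ independent copies $(W^i,y_i)$ of the trajectory and its selected point. Conditionally on these, couple $X$ with a uniform index $j\in\{1,\dots,N\}$ so as to maximize $\mathbb EY(y_j)$. Call the maximum $v$. This is a transport problem between $j$ and the bounded vector $(Y(y_i))_i$, with continuous cost. Optimal couplings for such problems exist and can be chosen measurably in the marginals (Villani, 2009, Corollary 5.22).

Under the resulting law, $X$ is independent of the copies and $W^j\sim Q$. For every event $E$,

$$
\mathbb P((X,W^j)\in E)\le\sum_i\mathbb P((X,W^i)\in E)=N\,(\mathbb P_X\otimes Q)(E).
$$

The coupling is therefore admissible, and $\mathbb Ev\le\sqrt n\,\mathrm{Gap}_I(Q)$.

Condition on the copies again. Kantorovich duality (Villani, 2009, Theorem 5.10) states that

$$
v=\min_{b\in\mathbb R^N}\Big\{\frac1N\sum_ib_i+\mathbb E\max_i\big(Y(y_i)-b_i\big)\Big\}.
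$$

Shift a minimizer by a constant so that the second term vanishes. Then every $b_i$ is nonnegative, their average is $v$, and each nonempty set $A_k=\{y_i:b_i\le k\}$ satisfies $\mathbb E\max_{A_k}Y\le k$. By Lemma 2, $\gamma(A_k)\lesssim k$ for $k\ge1$.

Sum the optimal measures of these sets with coefficients $2^{-k}$. The resulting measure $\lambda$ has mass at most one and satisfies $\Phi_\lambda(y_i)\lesssim1+b_i$. Applying Lemma 1(b) to the empirical measure $\hat\nu$ of the $y_i$ gives

$$
\frac1N\sum_i\int_0^1\varphi\big(\hat\nu(B_r(y_i))/2\big)\,\mathrm dr\lesssim1+v.
$$

Finally, $\mathbb E[\hat\nu(B_r(y_i))\mid y_i]\le\nu(B_r(y_i))+1/N$. Since $\varphi$ is convex and decreasing, $\int\Psi_\nu\,\mathrm d\nu\lesssim1+\mathbb Ev$. With (7), this proves the theorem. ∎

### A.3 Proofs of Theorems 2 and 3

We begin with Theorem 3. For a finite nonempty set $A$ and $s\in(0,1]$, consider Fernique's averaged functional

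$$
F(A,s)=\max_\nu\int_0^s\!\!\int\sqrt{\log\frac1{\nu(B_r(x))}}\,\nu(\mathrm dx)\,\mathrm dr,
$$

where $\nu$ ranges over probability measures on $A$. The objective is continuous in $\nu$, so the maximum is attained and is a Borel function of the distances. The functional is nondecreasing in $A$ and in $s$. By Lemma 1(b), $F(A,1)\le3\gamma(A)$.

**Lemma 3.** *Let $A_1,\dots,A_N\subset A$ be nonempty sets at mutual distances greater than $s$, and let $0<s'\le s$. Then*

$$
F(A,s)\ge(s-s')\sqrt{\log N}+\min_iF(A_i,s').
$$

*Proof.* Let $\nu_i$ attain $F(A_i,s')$, and put $\nu=N^{-1}\sum_i\nu_i$. For $x\in A_i$ and $r\le s$, we have $\nu(B_r(x))=\nu_i(B_r(x))/N$. Bound this by $\nu_i(B_r(x))$ when $r\le s'$, and by $1/N$ when $r>s'$. ∎

*Proof of Theorem 3.* Put $r_j=8^{-j}$ and $T_t=\{x_1,\dots,x_t\}$. Define

$$
f_0(t)=F(T_t,1),\qquad f_j(t)=F\big(T_t\cap B_{3r_j}(x_t),\,r_j\big)\quad(j\ge1).
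$$

These numbers are known at time $t$, and $0\le f_j(t)\le f_0(t)\le3\gamma(T_t)$. For $j\ge1$, give $t$ the *label*

$$
k_j(t)=1+\lfloor f_{j+1}(t)/r_{j+1}\rfloor.
$$

**Step 1: addresses.** At each depth $j$, we give $t$ an *address*

$$
\sigma_j(t)=\big(k_1(t),N_1(t),\dots,k_j(t),N_j(t)\big),
$$

with $\sigma_0(t)$ empty. The first time to receive an address is called its *founder*.

The integers $N_j(t)$ are defined by induction on $t$ and, for fixed $t$, on $j$. Consider the addresses of the form $(\sigma_{j-1}(t),k_j(t),i)$ used before time $t$. Inductively, they have $i=1,\dots,N$ for some $N\ge0$. Let $t_1,\dots,t_N$ be their founders. If $d(x_t,x_{t_i})\le r_j$ for some $i$, let $N_j(t)$ be the least such $i$. Otherwise put $N_j(t)=N+1$, so that $t$ founds a new address.

The construction has two properties:

- For $j\ge1$, the point of the founder of $\sigma_j(t)$ is within $r_j$ of $x_t$.
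- If two addresses of depth $j$ differ only in their last entry, the points of their founders are more than $r_j$ apart.

**Step 2: masses.** To an address $\sigma=(k_1,N_1,\dots,k_j,N_j)$ with $j\ge1$, assign

$$
q(\sigma)=\prod_{i\le j}\frac1{8k_i^2N_i^2}.
$$

Since $(\pi^2/6)^2\le4$, the sum of $q$ over all possible addresses of depth $j$ is at most $2^{-j}$. Let $a_t$ be the sum of $q(\sigma)$ over the nonempty addresses founded by $t$. It is a Borel function of the distances among $x_1,\dots,x_t$, and $\sum_{s\le t}a_s\le1$.

For $r\in[r_j,r_{j-1}]$, the first property gives $\sum_{s\le t}a_s\mathbf 1\{d(x_s,x_t)\le r\}\ge q(\sigma_j(t))$. By subadditivity of the square root, the integral in Theorem 3 is at most

$$
1+\sum_{j\ge1}r_{j-1}\Big(\sqrt{\log8}+\sqrt{2\log k_j(t)}+\sqrt{2\log N_j(t)}\Big). \tag{8}
$$

Note that $r_{j-1}=64\,r_{j+1}$. Since $\log k_j(t)\le f_0(t)/r_{j+1}$, the labels contribute at most a constant times $\sqrt{f_0(t)}$ to (8).

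**Step 3: telescoping.** Fix $t$ and $j\ge1$, and put $N=N_j(t)$. For $i=1,\dots,N$, let $t_i\le t$ be the founder of $(\sigma_{j-1}(t),k_j(t),i)$, and set

$$
A_i=T_{t_i}\cap B_{3r_{j+1}}(x_{t_i})\subset T_t.
$$

By the second property, these sets are at mutual distances greater than $r_j-6r_{j+1}=2r_{j+1}$. The times $t_i$ and $t$ have the same label at depth $j$, so

$$
F(A_i,r_{j+1})=f_{j+1}(t_i)\ge f_{j+1}(t)-r_{j+1}.
$$

They also have the same address at depth $j-1$. If $j\ge2$, this gives $d(x_{t_i},x_t)\le2r_{j-1}$, and hence $A_i\subset B_{3r_{j-1}}(x_t)$. So for every $j\ge1$, each $A_i$ lies in the set that defines $f_{j-1}(t)$.

Lemma 3, with $s=2r_{j+1}$ and $s'=r_{j+1}$, now gives

$$
r_{j+1}\sqrt{\log N_j(t)}\le f_{j-1}(t)-f_{j+1}(t)+r_{j+1}.
$$

Summing over $j$, we obtain $\sum_jr_{j+1}\sqrt{\log N_j(t)}\le2f_0(t)+1$. Therefore (8) is $\lesssim1+f_0(t)\lesssim\gamma(T_t)$. ∎

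*Proof of Theorem 2, part 1.* Fix integers $j,k\ge1$. Going forward in time, call $t\le m$ *selected* for $(j,k)$ if

$$
P_t^c\big(W_t,B_{2^{-j}}(W_t)\big)\ge e^{-k}
$$

and $d(W_t,W_s)>2^{1-j}$ for every earlier selected time $s$. This event depends only on $W_0,\dots,W_t$. Let $N_{j,k}$ be the number of selected times. The balls $B_{2^{-j}}(W_t)$ at these times are disjoint, so the Markov property gives

$$
1\ge\mathbb E\sum_{s\ge0}c_s(W_s)\ge\mathbb E\sum_{t\text{ selected}}\ \sum_{s\ge t}c_s(W_s)\mathbf 1\{W_s\in B_{2^{-j}}(W_t)\}\ge e^{-k}\,\mathbb EN_{j,k}.
$$

Hence the total mass $Z$ of the random measure

$$
\nu=\sum_{j,k\ge1}2^{-j}e^{-2k}\sum_{t\text{ selected for }(j,k)}\delta_{W_t}
$$

satisfies $\mathbb EZ\le1$.

Work on the event $J_c^*<\infty$, since otherwise there is nothing to prove. Fix $t\le m$ and put $p_j=P_t^c(W_t,B_{2^{-j}}(W_t))>0$. The integer $k=\lfloor\log(e/p_j)\rfloor\ge1$ satisfies $e^{-k}\le p_j$ and $k\le\varphi(p_j)^2$. Either $t$ is selected for $(j,k)$, or $W_t$ is within $2^{1-j}$ of an earlier selected point. In both cases,

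$$
\nu\big(B_{2^{1-j}}(W_t)\big)\ge2^{-j}e^{-2\varphi(p_j)^2}.
$$

For $\lambda=\nu/\max\{1,Z\}$, it follows that

$$
\Phi_\lambda(W_t)\le\sum_{j\ge2}2^{1-j}\Big(1+\sqrt j+\sqrt2\,\varphi(p_j)+\sqrt{\log^+Z}\Big)\lesssim J_c(t,W_t)+\sqrt{\log^+Z}.
$$

The last step compares $\varphi(p_j)$ with the integrand of $J_c$ on $[2^{-j-1},2^{-j}]$. By Lemma 1(a), $\gamma(W_{0:m})\lesssim J_c^*+\sqrt{\log^+Z}$. Markov's inequality for $Z$ proves part 1. Since $\mathbb E\sqrt{\log^+Z}\le1\le J_c^*$, we also obtain the bound $\lesssim$ in (4). ∎

*Proof of Theorem 2, part 2.* Apply Theorem 3 to the reversed sequence $W_m,W_{m-1},\dots,W_0$. The mass $M_s$ given to $W_s$ is then a measurable function of $(W_s,\dots,W_m)$. The measure $\mu_t=\sum_{s=t}^mM_s\delta_{W_s}$ has mass at most one, and

$$
\Phi_{\mu_t}(W_t)\le K_0\,\gamma(W_{t:m}). \tag{9}
$$

Define $c_s(y)=\mathbb E_{s,y}M_s$ for $s\le m$, and $c_s=0$ for $s>m$. For $t\le s\le m$, the Markov property at time $s$ gives

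$$
\mathbb E_{t,x}\big[M_s\mathbf 1\{W_s\in A\}\big]=\mathbb E_{t,x}\big[c_s(W_s)\mathbf 1\{W_s\in A\}\big].
$$

Summing over $s$ yields

$$
P_t^c(x,A)=\mathbb E_{t,x}\,\mu_t(A). \tag{10}
$$

In particular, $c$ is a clock. Jensen's inequality, (9) and (10) give $J_c(t,x)\le K_0\,\mathbb E_{t,x}\gamma(W_{t:m})$.

For the tail bound, fix $u>0$. Suppose that $H=\{\gamma(W_{t:m})\le2u\}$ has $\mathbb P_{t,x}(H)\ge1/2$. This forces $2u\ge1$. By (10), $P_t^c(x,\cdot)\ge\frac12\mathbb E_{t,x}[\mu_t\mid H]$. Applying Jensen's inequality conditionally on $H$, we obtain

$$
J_c(t,x)\le1+2K_0u\le(2K_0+2)u.
$$

Let $\tau$ be the first $t\le m$ at which $J_c(t,W_t)>(2K_0+2)u$, if there is one. By the preceding paragraph, given the path up to $\tau$, the event $\gamma(W_{\tau:m})>2u$ has probability greater than $1/2$. By Lemma 1(a), that event implies $\gamma(W_{0:m})>u$. Therefore

$$
\mathbb P\big(J_c^*>(2K_0+2)u\big)\le2\,\mathbb P(\gamma(W_{0:m})>u).
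$$

Integrating over $u$ gives the bound $\gtrsim$ in (4). ∎

### A.4 Proofs of Corollaries 1–3

*Proof of Corollary 1.* Given a weight $c$, put $c_t=c/(2m+2)$ for $t\le2m+1$ and $c_t=0$ afterwards. Splitting time into two blocks of length $m+1$ shows that this is a clock. For $t\le m$, its kernel dominates $\frac12c(y)\bar P_m(x,\mathrm dy)$. The bound $\lesssim$ in (5) now follows from (4).

Conversely, let $c=(c_t)$ be the clock constructed in Theorem 2, and put $\tilde c=\frac12\sum_{s=0}^mc_s$. Then

$$
2(m+1)\int_A\tilde c(y)\,\bar P_m(x,\mathrm dy)=\sum_{k=0}^m\sum_{s=0}^mP^k(c_s\mathbf 1_A)(x).
$$

Group the terms by $t=s-k$. For $t\ge0$, the group equals $P_t^c(x,A)$. For $t<0$, it is at most $\int P_0^c(y,S)\,P^{|t|}(x,\mathrm dy)\le1$. There are $2m+1$ groups, so $\tilde c$ is a weight. Moreover,

$$
\int_A\tilde c(y)\,\bar P_m(x,\mathrm dy)\ge\frac1{2(m+1)}\sum_{t=0}^mP_t^c(x,A).
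$$

By convexity of $\varphi$, the integral in (5) for $\tilde c$ at $x$ is at most $1+\max_{t\le m}J_c(t,x)$. By Theorem 2 and Lemma 1(a), this is $\lesssim\mathbb E_x\gamma(W_{0:m})$. ∎

*Proof of Corollary 2.* Rescale so that $\Delta=1/4$. By the majorizing measure theorem, the left side is comparable to $M=\sup_x\mathbb E_x\gamma_2(W_{0:m},d)$. The integrand on the right is nonincreasing, so Corollary 1 shows that the right side is comparable to $M'=\sup_x\mathbb E_x\gamma(W_{0:m})$.

Among two disjoint balls, one has mass at most $1/2$. This gives $\gamma_2(A,d)\gtrsim\operatorname{diam}A$, and so $M\gtrsim1$. Since $\gamma\le1+\gamma_2$, we have $M'\lesssim M$.

For the converse, let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t\in(\tau_i,m]$ with $d(W_t,W_{\tau_i})>1$, or $\infty$ if there is none. Let $N$ be the number of finite $\tau_i$. Averaging the optimal measure for $\gamma$ with the uniform measure on the points $W_{\tau_i}$ gives

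$$
\gamma_2(W_{0:m},d)\le\gamma(W_{0:m})+1+\sqrt{\log(2N)}\,\operatorname{diam}W_{0:m}.
$$

For $i<N$, let $D_i=\max\{d(W_t,W_{\tau_i}):\tau_i\le t\le\tau_{i+1}\wedge m\}$. The last term above is at most $2N\sum_{i<N}D_i$.

Given the path up to a finite $\tau_i$, the mean of $D_i$ is at most $1/4$, so $\tau_{i+1}$ is finite with probability at most $1/4$. Hence $\mathbb P(N>i)\le4^{-i}$. Also, given the path up to $\tau_{i+1}\wedge m$, the mean of $N$ is at most $i+3$. It follows that

$$
\mathbb E_x\Big[N\sum_{i<N}D_i\Big]\le\sum_{i\ge0}(i+3)4^{-i-1}\lesssim1.
$$

Therefore $M\lesssim M'$. ∎

*Proof of Corollary 3.* Every probability vector is a clock, so (4) gives the upper bound. For the lower bound, recall that the mass $M_s$ in the proof of Theorem 2 depends only on the distances among $W_s,\dots,W_m$. Thus $c_s(y)=\mathbb E_{s,y}M_s$ does not depend on $y$. These constants sum to at most one and satisfy $J_c(t,x)\lesssim\mathbb E\gamma(W_{t:m})\le2\,\mathbb E\gamma(W_{0:m})$. Increasing them to a probability vector only decreases the integrals.

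For i.i.d. increments, the weight $\tilde c$ in the proof of Corollary 1 is likewise constant, and hence at most one. So $c\equiv1$ attains (5) up to a constant factor, which is (6). ∎

### A.5 Proof of Theorem 4

Let $S_k=Z_1+\dots+Z_k$ and $u(r)=\sum_{k=0}^m\mathbb P(\|S_k\|_2\le r)$. The usual covering argument shows that such occupation functions are doubling, with a constant exponential in $D$ (see, for example, Khoshnevisan and Xiao, 2016). We need a constant free of $D$.

**Lemma 4.** *There is a universal constant $K$ such that $u(2r)\le Ku(r)$ for all $r>0$.*

*Proof.* Put $\theta=m/(m+1)$ and define

$$
U(r)=\sum_{k\ge0}\theta^k\,\mathbb P(\|S_k\|_2\le r),\qquad V(r)=\sum_{k\ge0}\theta^k\,\mathbb Ee^{-\|S_k\|_2^2/2r^2}.
$$

Let $\psi(\xi)=1-\theta\,\mathbb Ee^{i\langle\xi,Z_1\rangle}$ and $h=\operatorname{Re}(1/\psi)=\operatorname{Re}\psi/|\psi|^2$. If $g$ is a standard Gaussian vector, summing a geometric series gives $V(r)=\mathbb Eh(g/r)$.

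Fix $\xi$. Let $z=e^{i\langle\xi,Z_1\rangle}$ with probability $\theta$, independently of $Z_1$, and let $z=0$ otherwise. Then $\psi(k\xi)=\mathbb E(1-z^k)$ for $k\ge1$, and $|1-z|^2\le2\operatorname{Re}(1-z)$. The identities

$$
1-z^2=2(1-z)-(1-z)^2,\qquad1-z^3=3(1-z)-(1-z)^2(2+z)
$$

give $|\psi(2\xi)|\le4|\psi(\xi)|$ and $|\psi(3\xi)|\le9|\psi(\xi)|$. These are cases of the classical subadditivity of $\sqrt{|\psi|}$ (Berg and Forst, 1975).

On the unit circle, $|1-z|=|z^2-z^3|\le|1-z^2|+|1-z^3|$. Squaring gives

$$
\operatorname{Re}(1-z)\le2\operatorname{Re}(1-z^2)+2\operatorname{Re}(1-z^3),
$$

which also holds at $z=0$. Taking expectations and dividing by $|\psi(\xi)|^2$, we find that $h(\xi)\le32\,h(2\xi)+162\,h(3\xi)$. Since $V$ is nondecreasing,

$$
V(r)\le32\,V(r/2)+162\,V(r/3)\le194\,V(r/2). \tag{11}
$$

It remains to transfer (11) to $u$. If $\|x\|_2>4r$, then $e^{-\|x\|_2^2/2r^2}\le e^{-6}e^{-\|x\|_2^2/8r^2}$. Using (11) and $194e^{-6}<1/2$,

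$$
V(r)\le U(4r)+e^{-6}V(2r)\le U(4r)+\tfrac12V(r).
$$

Hence $V(r)\le2U(4r)$. In the other direction, $U(r)\le\sqrt e\,V(r)$.

Since $\theta^m\ge1/e$, we have $u(r)\le eU(r)$. In any block of $m+1$ consecutive times, the expected number of visits to the ball of radius $r$ is at most $u(2r)$, by the Markov property at the first visit. Since $\theta^{m+1}\le1/e$, summing over blocks gives $U(r)\le2u(2r)$. Altogether,

$$
u(2r)\lesssim V(2r)\lesssim V(r/8)\lesssim U(r/2)\lesssim u(r).\qquad∎
$$

*Proof of Theorem 4.* By (6), $\mathbb E\gamma(W_{0:m})$ is comparable to $\int_0^1\varphi(u(\rho r)/(m+1))\,\mathrm dr$. For $r\in[2^{-j},2^{1-j}]$, Lemma 4 gives $K^{-j}u(\rho)\le u(\rho r)\le u(\rho)$. Therefore

$$
\varphi\Big(\frac{u(\rho)}{m+1}\Big)\le\int_0^1\varphi\Big(\frac{u(\rho r)}{m+1}\Big)\mathrm dr\le\varphi\Big(\frac{u(\rho)}{m+1}\Big)+\sum_{j\ge1}2^{-j}\sqrt{j\log K}.
$$

The last sum is a universal constant and $\varphi\ge1$, which proves the theorem. ∎
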